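# A Gap in the Number of Weisfeiler–Leman Types for Finite Sets of Generalized Quantifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaakkola et al. associate with each set $\mathcal Q$ of generalized quantifiers a variant $\mathcal Q$-WL of the Weisfeiler–Leman algorithm, and use crude variants to limit the number of node types in a tabular encoding of graphs. We determine how far this number can be lowered. Let $T_{\mathcal Q}(k)$ be the number of neighbourhood types that one round distinguishes over $k$ colours, with no bound on the degree. For every finite set $\mathcal Q$ of quantifiers over unary relations, we prove that either $\log_2 T_{\mathcal Q}(k)=k\log_2 m+O(\log k)$ for an integer $m\ge1$, or
$$\log_2 T_{\mathcal Q}(k)\ge k^2-k\log_2 k-O(k).$$
The first case occurs exactly when, on neighbourhoods of equal size, the quantifiers count only up to a fixed threshold and modulo a fixed period. The majority quantifier attains the second bound up to the $O(k)$ term. We also determine all $c,\alpha>0$ for which $\log_2T_{\mathcal Q}(k)\sim ck^\alpha$ is possible with $\mathcal Q$ finite, and show that the gap disappears for infinite sets of unbounded width.

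## 1 Introduction

The Weisfeiler–Leman algorithm (WL) turns a graph dataset into a table with one column for each node type. Since WL counts neighbours exactly, the number of possible columns is infinite after a single round. Jaakkola, Janhunen, Kuusisto, Ortiz, Selin and Šimkus [4] therefore introduced $\mathcal Q$-WL, which inspects a neighbourhood only through a set $\mathcal Q$ of generalized quantifiers. Their two crude examples are Plain WL, based on the existential quantifier, and Majority WL, which adds the majority quantifier. They characterize the nodes that $\mathcal Q$-WL separates by a game and by a modal logic. Games for generalized quantifiers have since been developed further [3, 8].

These characterizations say when two nodes have the same type, but not how many types there are. Over $k$ colours, Plain WL has $2^k$ neighbourhood types. The types given by the majority quantifier are essentially Boolean threshold functions, of which there are $2^{(1+o(1))k^2}$ [14]. A generalized quantifier is an arbitrary predicate on cardinalities, so one would expect many intermediate variants. Could a very slowly growing threshold, or a very sparse set of accepted counts, give something like $2^{k\log k}$ types?

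In this paper, we show that this is impossible for finite $\mathcal Q$. Once a single quantifier goes beyond counting with a fixed threshold and period, there are at least as many types as for majority, up to a factor $2^{O(k)}$. The quantifier may have any finite width, and it need not be monotone or computable.

The closest earlier result is Zuev's count of threshold functions [14]. He bounds the number of regions of a hyperplane arrangement from below by the number of its intersection subspaces, and counts these using a theorem of Odlyzko [11]. Kahn, Komlós and Szemerédi [5] sharpened the estimate; see [13] for recent work. This line of work essentially settles the majority quantifier, but an arbitrary quantifier has no arrangement whose regions one could count. We replace that step by a linear independence argument that applies to every non-periodic binary sequence. It draws on the Morse–Hedlund theorem [9] and on the algebraic treatment of pattern counting by Kari and Szabados [6]. Definability among quantifiers over unary relations has long been studied [2, 7, 10], but we know of no earlier classification of the growth of their number of types.

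**Our contributions are the following.** They concern quantifiers over unary relations and nodes of unbounded degree.

1. A gap theorem for finite $\mathcal Q$: the number of types is either $m^k$ up to polynomial factors, with $m$ an integer, or at least $2^{k^2-k\log k-O(k)}$. We characterize the two cases, and the second bound is tight (Theorem 4).
2. A complete list of the rates $ck^\alpha$ at which the logarithm of the number of types can grow for finite $\mathcal Q$. Every such rate from $k^2$ upwards is realized by one quantifier of width one (Theorem 5).
3. Infinite sets of quantifiers of unbounded width whose growth lies inside the gap (Proposition 6).

## 2 Preliminaries

Logarithms are to base two, and $[k]:=\{1,\dots,k\}$. For $a\in\mathbb N^k$, we write $|a|$ for the sum of its coordinates. The $i$th unit vector is $e_i$. Constants in asymptotic notation may depend on $\mathcal Q$.

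### 2.1 Quantifiers

Following [4], a **generalized quantifier of width** $w\geq 1$ is an isomorphism-closed class $Q$ of structures $(D,P_1,\dots,P_w)$ with $P_1,\dots,P_w\subseteq D$. We consider only finite, possibly empty, domains. The sets $P_i$ cut $D$ into $r_Q:=2^w$ **cells**, whose sizes determine the structure up to isomorphism. We thus identify $Q$ with a function $\mathbb N^{r_Q}\to\{0,1\}$.

Given $t\ge0$ and $p\ge1$, write $x\approx_{t,p}y$ if $x=y$, or if $x,y\ge t$ and $x\equiv y\pmod p$. We call $Q$ **tame** if there are $t$ and $p$ such that
$$Q(z)=Q(z')\quad\text{whenever } |z|=|z'| \text{ and } z_i\approx_{t,p}z_i'\text{ for all } i.$$
Without the condition $|z|=|z'|$, this would describe the quantifiers recognized by finite automata [2, 10]. A tame quantifier may in addition depend arbitrarily on $|D|$.

**Example 1.** The quantifiers $\exists$ and $\exists^{\ge j}$ are tame, as are "$|P|$ is even" and "$|D|$ is prime". The quantifier $\mathrm{Maj}$, which states that $|P|>|D|/2$, is not tame: it separates $(t+p,t)$ from $(t,t+p)$ for all $t$ and $p$. Other quantifiers that are not tame include "$|P|$ is prime", "$2^{2^{|P|}}\ge|D|$" and "$|P_1|>|P_2|$".

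### 2.2 $\mathcal Q$-WL and Types

As in [4], graphs are finite and may be directed, and neighbours are out-neighbours. In a graph coloured by $[k]$, the **count vector** $a\in\mathbb N^k$ of a node lists its number of neighbours of each colour. For a map $\pi\colon[k]\to[l]$, define $\pi a\in\mathbb N^l$ by $(\pi a)_j:=\sum_{\pi(i)=j}a_i$.

The algorithm $\mathcal Q$-WL applies each quantifier of width $w$ to all $w$-tuples of unions of colour classes. Choosing such a tuple amounts to assigning a cell to each colour. We therefore define
$$a\equiv_{\mathcal Q}b\quad\Longleftrightarrow\quad Q(\pi a)=Q(\pi b)\text{ for all }Q\in\mathcal Q\text{ and }\pi\colon[k]\to[r_Q].$$
The class of $a$ is its **type**, and $T_{\mathcal Q}(k)$ is the number of types in $\mathbb N^k$. A round of **$\mathcal Q$-WL** recolours each node by the pair consisting of its old colour and the type of its count vector. Composing maps shows that
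$$a\equiv_{\mathcal Q}b\ \Longrightarrow\ \sigma a\equiv_{\mathcal Q}\sigma b\qquad\text{for every }\sigma\colon[k]\to[l].\tag{1}$$

**Example 2.** For $\mathcal Q=\{\exists^{\ge1},\dots,\exists^{\ge m-1}\}$, the type of $a$ records exactly the numbers $\min(a_i,m-1)$. Thus $T_{\mathcal Q}(k)=m^k$. Plain WL is the case $m=2$.

By **Majority WL** we mean $\{\exists,\mathrm{Maj}\}$-WL, as formally defined in Section 4 of [4]. The informal description in their Section 3.1 can also be read as testing only single colours for a majority. That rule is not $\equiv_{\mathcal Q}$ for any $\mathcal Q$. It identifies $(2,1,1,1)$ with $(1,2,1,1)$ but separates them once colours $1$ and $3$ are merged, contrary to (1).

The function $T_{\mathcal Q}$ determines the number of possible table columns at every depth.

**Proposition 3.** *Let $\mathcal Q$ be finite. Let $N_d$ be the number of colours that $d$ rounds of $\mathcal Q$-WL can produce on directed graphs over a fixed set of $N_0$ initial labels. Then $N_{d+1}=N_0\cdot T_{\mathcal Q}(N_d)$.*

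*Proof.* A colour of round $d+1$ consists of an initial label and the types with respect to the colourings of rounds $0,\dots,d$. By (1), the last of these types determines the others. Every pair of an initial label and a type over the $N_d$ colours occurs: take a new node with that label and add edges from it to nodes of the required colours in disjoint graphs. $\square$

## 3 The Gap Below Majority

We now state our main result.

**Theorem 4.** *Let $\mathcal Q$ be a finite set of generalized quantifiers.*

1. *If some member of $\mathcal Q$ is not tame, then $\log T_{\mathcal Q}(k)\ge k^2-k\log k-O(k)$.*
2. *If $\mathcal Q$ is $\{\mathrm{Maj}\}$ or $\{\exists,\mathrm{Maj}\}$, then $\log T_{\mathcal Q}(k)=k^2-k\log k+O(k)$.*
3. *If every member of $\mathcal Q$ is tame, then $\log T_{\mathcal Q}(k)=k\log m+O(\log k)$ for some integer $m\ge1$.*

*Proof sketch.* Suppose that $Q$ is not tame. Moving elements one at a time between two cells, and recording the value of $Q$, produces binary words. By compactness, there is a non-periodic sequence $q\colon\mathbb Z\to\{0,1\}$ all of whose finite factors arise in this way. With $r_Q$ additional colours, a type can then encode any Boolean function
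$$x\mapsto q(a_0+a_1x_1+\dots+a_nx_n),\qquad a_1,\dots,a_n\ge 0.$$
To count these functions, we attach a product of their values to each affine subspace spanned by vertices of the cube. We show that the products are linearly independent as functions of $a\in\mathbb Z^{n+1}$. Part 2 follows from the classical upper bound on the number of threshold functions, and Part 3 from an analysis of the symmetries of a type. Appendix A contains the full proof. $\square$

Thus Majority WL has the fewest types, up to a factor $2^{O(k)}$, among all finite variants that use a quantifier that is not tame. The central step, Lemma 9, can also be read as a statement about neurons. With integer weights and any non-periodic binary activation, a neuron with $n$ inputs computes at least $2^{n^2-n\log n-O(n)}$ Boolean functions.

## 4 Realizing Growth Rates

Among rates of the form $ck^\alpha$, Theorem 4 gives the only restrictions.

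**Theorem 5.** *Let $c,\alpha>0$ be real. There is a finite set $\mathcal Q$ with $\log T_{\mathcal Q}(k)\sim ck^\alpha$ if and only if one of the following holds:*

1. *$\alpha=1$ and $2^c$ is an integer;*
2. *$\alpha=2$ and $c\ge1$;*
3. *$\alpha>2$.*

*In the last two cases, a single quantifier of width one suffices.*

*Proof sketch.* Necessity follows from Theorem 4. For rates above $k^2$, we consider subsets of Boolean cubes that have few points in every affine subspace. The quantifier encodes each such set at a degree reserved for it. A random choice shows that there are many of these sets, and their sparseness limits the number of other types that the quantifier creates. See Appendix B for the full proof. $\square$

Suppose next that $\mathcal Q$ is infinite. If its members have bounded width, then infinitely many of them share some width $w$. Each of these is a union of types in $\mathbb N^{2^w}$, so $T_{\mathcal Q}(k)$ is infinite for all $k\ge2^w$. With unbounded width, on the other hand, the gap can be filled.

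**Proposition 6.** *For every non-decreasing $\eta\colon\mathbb N\to\mathbb N$, there is an infinite set $\mathcal Q$ of finite-width quantifiers with $\log T_{\mathcal Q}(k)=k\,\eta(k)+O(k)$.*

*Proof.* Let $\mathcal Q$ contain $\exists$ and, for all $j\ge1$ and $0\le\rho<2^{\eta(j)}$, the quantifier of width $j$ which states that $P_1,\dots,P_j$ are non-empty, partition $D$, and satisfy $|P_1|\equiv\rho\pmod{2^{\eta(j)}}$.

The type of $a$ determines its support. If the support has size $s$, then the quantifiers of width $s$ also determine each $a_i$ modulo $2^{\eta(s)}$. Conversely, these data determine the type. Indeed, whether $j$ unions of colour classes form a partition into non-empty sets depends only on the support. If they do, then $j\le s$, so $2^{\eta(j)}$ divides $2^{\eta(s)}$. Hence
$$T_{\mathcal Q}(k)=\sum_{s=0}^k\binom ks2^{s\eta(s)},$$
which lies between $2^{k\eta(k)}$ and $2^{k\eta(k)+k}$. $\square$

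## 5 Conclusion

We showed that the granularity of $\mathcal Q$-WL cannot be tuned freely when $\mathcal Q$ is finite. Describing a neighbourhood type over $k$ colours takes either $O(k)$ bits or at least $k^2-k\log k-O(k)$ bits. Majority WL lies at the upper edge of this gap, and every larger rate $ck^\alpha$ occurs.

**Limitations.** **1. Degrees.** We count all possible types. There are at most $(\Delta+1)^k$ count vectors of degree at most $\Delta$, so realizing $2^{\Omega(k^2)}$ types requires degrees exponential in $k$. A particular dataset may realize far fewer types.

**2. Quantifiers.** Our quantifiers see only unary relations on the neighbourhood. We do not cover quantifiers that inspect the edges between neighbours.

A natural next step is to determine the number of types as a joint function of $k$ and the maximum degree.

## A Proof of Theorem 4

We use two published results.

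- **Schläfli's bound** [12]. The number of Boolean threshold functions of $k$ variables is at most $2\sum_{i=0}^k\binom{2^k-1}{i}$.
- **Spans of random sign vectors** [5, Corollary 4]. There is an integer $C\geq1$ with the following property. If $v_1,\dots,v_{N-C}$ are chosen independently and uniformly from $\{\pm1\}^N$, then with probability $1-o(1)$ as $N\to\infty$, their real span contains no vector of $\{\pm1\}^N$ other than the vectors $\pm v_i$.

### A.1 The lower bound

A sequence $q\colon\mathbb Z\to\{0,1\}$ is **periodic** if there is $p\ge1$ with $q(s+p)=q(s)$ for all $s\in\mathbb Z$. Part 1 rests on three lemmas.

**Lemma 7.** *Suppose that $Q\colon\mathbb N^r\to\{0,1\}$ is not tame. Then there are distinct $i,j\in[r]$ and a non-periodic $q\colon\mathbb Z\to\{0,1\}$ such that for all $b\in\mathbb Z$ and $L\in\mathbb N$, some $z\in\mathbb N^r$ satisfies*
$$q(b+s)=Q\bigl(z+se_i+(L-s)e_j\bigr)\qquad(0\le s\le L).$$

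*Proof.* For $i\ne j$, call $\omega_0\dots\omega_L$ an **$(i,j)$-word** if there is $z\in\mathbb N^r$ with $\omega_s=Q(z+se_i+(L-s)e_j)$ for all $s$. Every factor, meaning contiguous subword, of an $(i,j)$-word is an $(i,j)$-word. Let $X_{ij}\subseteq\{0,1\}^{\mathbb Z}$ consist of the sequences all of whose finite factors are $(i,j)$-words. This set is compact and closed under shifts. We assume that all members of all the sets $X_{ij}$ are periodic, and deduce that $Q$ is tame.

First, each $X_{ij}$ is finite. Otherwise, for every $L$, two distinct members agree on $[1,L]$. Extend this interval of agreement to one side until it meets a disagreement, and shift. We obtain two members that differ at $0$ and agree on $[1,L]$ or on $[-L,-1]$. One of the alternatives occurs for infinitely many $L$. By compactness, two distinct members of $X_{ij}$ agree on a half-line. This is impossible, since both are periodic.

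Hence the members of all the sets $X_{ij}$ have a common period $p$. For each pair $(i,j)$, there is a $t$ such that every $(i,j)$-word $\omega_0\dots\omega_{2t+p}$ satisfies $\omega_t=\omega_{t+p}$. Otherwise, take a counterexample for each $t$ and place it on $[-t,t+p]$. A pointwise limit of a subsequence is then a member $q$ of $X_{ij}$ with $q(0)\ne q(p)$, a contradiction. Since factors of $(i,j)$-words are $(i,j)$-words, the property persists when $t$ grows. So one $t$ works for all pairs, which means that
$$Q(z+pe_j)=Q(z+pe_i)\qquad\text{whenever }z_i,z_j\ge t.\tag{2}$$

Now let $z\ne z'$ satisfy $|z|=|z'|$ and $z_l\approx_{t,p}z'_l$ for all $l$. Choose $i,j$ with $z_i<z_i'$ and $z_j>z_j'$. Then $z_i\ge t$ and $z_j\ge t+p$. By (2), moving $p$ elements from cell $j$ to cell $i$ preserves $Q(z)$. The move also preserves the hypotheses and decreases $\sum_l|z_l-z'_l|$. By induction, $Q(z)=Q(z')$. Thus $Q$ is tame. $\square$

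The next lemma is a standard algebraic form of the Morse–Hedlund argument; compare [6].

**Lemma 8.** *Let $q\colon\mathbb Z\to\{0,1\}$ be non-periodic and let $\ell\ge0$. The translates of the function $q^{\otimes\ell}(y):=q(y_1)\cdots q(y_\ell)$ by the vectors of $\mathbb Z^\ell$ are linearly independent over $\mathbb R$.*

*Proof.* The case $\ell=0$ concerns only the constant $1$. For $\ell=1$, a dependence can be written as $\sum_{s=0}^Lc_sq(y+s)=0$ for all $y$, with $c_0,c_L\ne0$. If $L=0$, then $q=0$, which is periodic. Otherwise, any $L$ consecutive values of $q$ determine both the next value and the previous one. Some window of length $L$ occurs twice, so $q$ is again periodic. The case $\ell>1$ follows because tensor products of linearly independent families are linearly independent. $\square$

Let $E_n:=\{1\}\times\{0,1\}^n$, and let $A(n)$ be the number of linear subspaces of $\mathbb R^{n+1}$ spanned by subsets of $E_n$.

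**Lemma 9.** *Let $q\colon\mathbb Z\to\{0,1\}$ be non-periodic. For $a\in\mathbb Z^{n+1}$, define $f_a\colon E_n\to\{0,1\}$ by $f_a(v):=q(a\cdot v)$. There are at least $A(n)$ distinct functions $f_a$.*

*Proof.* For each subspace $F$ counted by $A(n)$, choose a basis $B_F\subseteq E_n$ and define
$$\rho_F\colon\mathbb Z^{n+1}\to\mathbb Z^{B_F},\qquad\rho_F(a):=(a\cdot v)_{v\in B_F}.$$
Since $B_F$ is linearly independent, the image of $\rho_F$ has finite index. Choose $M\ge1$ such that for every $F$ this image contains $M\mathbb Z^{B_F}$.

If the $M$ sequences $s\mapsto q(b+Ms)$ with $0\le b<M$ were all periodic, then $q$ would be periodic. Translating $q$ does not change the family $\{f_a\}$, because the coordinate $a_0$ absorbs the translation. We may therefore assume that $\tilde q(s):=q(Ms)$ is non-periodic.

Define $g_F\colon\mathbb Z^{n+1}\to\mathbb R$ by
$$g_F(a):=\prod_{v\in B_F}q(a\cdot v).$$
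The value $g_F(a)$ depends only on $f_a$. The real functions with this property form a vector space whose dimension is the number of distinct $f_a$. It thus suffices to show that the functions $g_F$ are linearly independent.

Suppose that $\sum_G\gamma_Gg_G=0$ is a non-trivial dependence. Let $F$ be maximal under inclusion subject to $\gamma_F\ne0$, and let $\mathcal G:=\{G\ne F\mid\gamma_G\ne0\}$. For $G\in\mathcal G$ we have $F\not\subseteq G$. Since $G^\perp$ is spanned by integer vectors, there is $u_G\in\mathbb Z^{n+1}$ that is orthogonal to $G$ and satisfies $\rho_F(u_G)\ne0$. The difference operator
$$(\Delta_Gg)(a):=g(a+Mu_G)-g(a)$$
annihilates $g_G$. These operators commute, so applying all of them to the dependence gives
$$\Bigl(\prod_{G\in\mathcal G}\Delta_G\Bigr)g_F=0.\tag{3}$$

Consider the Laurent polynomial, in variables indexed by $B_F$,
$$\prod_{G\in\mathcal G}\bigl(X^{\rho_F(u_G)}-1\bigr)=\sum_\mu c_\mu X^\mu.$$
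It is non-zero, since each factor is non-zero and Laurent polynomials form an integral domain. Given $y\in\mathbb Z^{B_F}$, evaluate (3) at a point $a$ with $\rho_F(a)=My$. We obtain
$$\sum_\mu c_\mu\,\tilde q^{\otimes\dim F}(y+\mu)=0.$$
This holds for every $y$, which contradicts Lemma 8. $\square$

Lemma 9 holds with equality when $q$ is the indicator of $\{0\}$. In that case $f_a$ is the indicator of $E_n\cap a^\perp$, and this set is determined by its span.

*Proof of Part 1.* We first estimate $A(n)$ as in [5, 14]. An invertible linear map sends $E_n$ to $\{1\}\times\{\pm1\}^n$, and changing the sign of a vector does not affect spans. Put $\ell:=n+1-C$. By the result of [5] quoted above, for large $n$ at least half of the $2^{n\ell}$ sequences in $E_n^\ell$ have a span that meets $E_n$ only in the terms of the sequence. Each subspace arises from at most $\ell^\ell$ such sequences. Hence
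$$\log A(n)\ge n\ell-\ell\log \ell-1\ge n^2-n\log n-O(n).\tag{4}$$

Let $Q\in\mathcal Q$ be a quantifier that is not tame, let $r:=r_Q$, and take $i$, $j$ and $q$ from Lemma 7. Every function $x\mapsto f_a(1,x)$ can be turned into one with $a_1,\dots,a_n\ge0$ by substituting $1-x_l$ for some of the variables $x_l$. By Lemma 9, at least $2^{-n}A(n)$ distinct functions therefore have a representation with $a_1,\dots,a_n\ge0$.

For each of them, fix such a representation. Apply Lemma 7 with $b:=a_0$ and $L:=a_1+\dots+a_n$ to obtain $z\in\mathbb N^r$, and form the count vector
$$\hat a:=(a_1,\dots,a_n,z_1,\dots,z_r)\in\mathbb N^{n+r}.$$
For $x\in\{0,1\}^n$, define $\pi_x\colon[n+r]\to[r]$ as follows. A colour $l\le n$ goes to cell $i$ if $x_l=1$, and to cell $j$ otherwise. The colour $n+l$ goes to cell $l$. With $s:=\sum_{l=1}^na_lx_l$, we have
$$Q(\pi_x\hat a)=Q\bigl(z+se_i+(L-s)e_j\bigr)=q(a_0+s)=f_a(1,x).$$
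The maps $\pi_x$ do not depend on $a$, so distinct functions give count vectors of distinct types. Thus $T_{\mathcal Q}(n+r)\ge2^{-n}A(n)$, and (4) completes the proof. $\square$

### A.2 Majority

*Proof of Part 2.* The lower bound follows from Part 1 and Example 1. The type of $a\in\mathbb N^k$ is determined by its support and by the threshold function on $\{0,1\}^k$ that tests whether $a\cdot x>|a|/2$. By Schläfli's bound,
$$T_{\mathcal Q}(k)\le2^k\cdot2\left(\frac{\mathrm e\,2^k}{k}\right)^k=2^{k^2-k\log k+O(k)}.\qquad\square$$

### A.3 Tame quantifiers

The use of twins below parallels the analysis of hereditary graph classes of exponential speed [1].

*Proof of Part 3.* We may assume that $\mathcal Q\neq\varnothing$. Taking the largest threshold and the product of the periods gives a relation ${\approx}={\approx_{t,p}}$ that witnesses the tameness of every $Q\in\mathcal Q$. It is compatible with addition and has $R:=t+p$ classes.

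For each $n$ and $Q$, the restriction of $Q$ to vectors of sum $n$ is given by some table $(\mathbb N/{\approx})^{r_Q}\to\{0,1\}$. Fix such tables, and let $\theta(n)$ be the tuple of them over all $Q\in\mathcal Q$. Then $\theta$ takes finitely many values, and
$$\theta(|a|)=\theta(|b|)\ \text{ and }\ a_i\approx b_i\text{ for all }i\quad\Longrightarrow\quad a\equiv_{\mathcal Q}b.\tag{5}$$

By (1), the symmetric group $S_k$ acts on the types in $\mathbb N^k$. By (5), the orbit of the type of $a$ is determined by $\theta(|a|)$ and the number of coordinates of $a$ in each $\approx$-class. There are thus $O(k^R)$ orbits, and it suffices to estimate the largest one.

Call two colours **twins** of $a$ if they are equal or their transposition fixes the type of $a$. This is an equivalence relation, since the stabilizer of the type is a group. By (5), colours $i,j$ with $a_i\approx a_j$ are twins, so there are at most $R$ twin classes. Let their sizes be $k_1,\dots,k_s$. The stabilizer contains $S_{k_1}\times\dots\times S_{k_s}$ and permutes the twin classes, so this subgroup has index at most $R!$ in it. The size of the orbit is therefore within a factor $R!$ of
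$$\frac{k!}{k_1!\cdots k_s!}.\tag{6}$$

Let $m$ be the largest integer such that, for every $K$, some count vector of some length has $m$ twin classes of size at least $K$. Then $1\le m\le R$.

*Upper bound.* There is a $K$ such that every vector has at most $m$ twin classes of size at least $K$. The remaining classes contain at most $RK$ colours in total. Hence (6) is at most $k^{RK}m^k$.

*Lower bound.* Let $r:=\max_Qr_Q$ and $J:=r^{m^2}$. Given $k\ge J+m$, put $K:=\lfloor(k-J)/m\rfloor$. Take a vector $a$ with $m$ twin classes of size at least $K$. Select $K$ colours from each of these classes, and mark one selected colour in each class. For each transposition $\tau$ of two marked colours, fix $Q\in\mathcal Q$ and a map $\pi$ with $Q(\pi a)\ne Q(\pi\tau a)$.

Merge two unselected colours whenever all the fixed maps $\pi$ agree on them, and keep each selected colour separate. At most $mK+J\le k$ colours remain. After adding unused colours, this defines a map $\sigma$ into $[k]$. Put $b:=\sigma a$.

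If $\tau$ transposes two selected colours and $\tau'$ transposes their images, then $\sigma\tau=\tau'\sigma$. By (1), selected twins of $a$ thus become twins of $b$. Each fixed map $\pi$ factors as $\pi'\sigma$, so for the corresponding pair of marked colours,
$$Q(\pi'b)=Q(\pi a)\ne Q(\pi\tau a)=Q(\pi'\tau'b).$$
The marked colours therefore remain in distinct twin classes, and $b\in\mathbb N^k$ has $m$ twin classes of size at least $K$. Multinomial coefficients are monotone in each part, so for $b$ the quantity (6) is at least
$$\frac{(mK)!}{(K!)^m}\ge\frac{m^{mK}}{(mK+1)^m}\ge m^kk^{-O(1)}.$$
Together, the two bounds give $\log T_{\mathcal Q}(k)=k\log m+O(\log k)$. $\square$

## B Proof of Theorem 5

By Theorem 4, either $\log T_{\mathcal Q}(k)=k\log m+O(\log k)$ for an integer $m\ge1$, or $\liminf_k k^{-2}\log T_{\mathcal Q}(k)\ge1$. This proves necessity. Example 2 realizes the rates with $\alpha=1$, and $\{\mathrm{Maj}\}$ realizes $\alpha=2$, $c=1$. In the remaining cases, define $h\colon\mathbb N\to\mathbb N$ by
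$$h(i):=\begin{cases}\lfloor ci\rfloor+1&\text{if }\alpha=2\text{ and }c>1,\\ \lfloor ci^{\alpha-1}\rfloor+2i+1&\text{if }\alpha>2.\end{cases}$$
Then $h(0)=1$, $h(i+1)\ge h(i)+1$ and $h(i)\sim ci^{\alpha-1}$. For large $k$ we have $h(k)\ge k+\sqrt k$. The ratio $(h(i)-i)/(h(i)+1)$ is positive and has a positive limit, so it is always at least some $\delta>0$.

Call a non-empty set $B\subseteq\{0,1\}^n$ **sparse** if, for every $i\ge0$, each affine subspace of dimension at most $i$ contains at most $h(i)$ points of $B$.

We need a bound on the coefficients of certain linear relations. Given $y_1,\dots,y_s\in\{0,1\}^k$ and a subspace $W\subseteq\mathbb R^k$ spanned by vectors in $\{-1,0,1\}^k$, let
$$\Lambda:=\Bigl\{\lambda\in\mathbb R^s\Bigm|\sum_i\lambda_i=0\text{ and }\sum_i\lambda_iy_i\in W\Bigr\}.\tag{7}$$
This is a rational subspace. For each $N$, only finitely many such spaces arise with $s\le N$ and $k\le N^2$. Choose an integer $\beta(N)\ge1$ such that each of them has a basis of integer vectors of $\ell_1$-norm at most $\beta(N)$.

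We now define the quantifier. Enumerate all sparse sets $B\subseteq\{0,1\}^n$, over all $n\ge1$. For each in turn, choose an integer $M>\beta(|B|)$ so large that the vector
$$a^B:=(M,M^2,\dots,M^n)$$
has a larger sum than all earlier ones. Let $Q$ consist of the structures $(D,P)$ such that, for some sparse $B$,
$$|D|=|a^B|\qquad\text{and}\qquad|P|\in\{a^B\cdot x\mid x\in B\}.$$
For $b\in\mathbb N^k$, let $S(b)$ be the set of all $y\in\{0,1\}^k$ such that $Q$ contains the structures with $|D|=|b|$ and $|P|=b\cdot y$. Two count vectors have the same type exactly when they have the same set $S(b)$. The following two lemmas complete the proof.

**Lemma 10.** $\log T_{\{Q\}}(k)\ge(c-o(1))k^\alpha$.

*Proof.* For a sparse $B\subseteq\{0,1\}^k$, the map $x\mapsto a^B\cdot x$ is injective on $\{0,1\}^k$, so $S(a^B)=B$. It therefore suffices to count sparse sets.

Put $\ell:=\lceil\sqrt k\rceil$ and $N:=h(k-\ell)$. Choose $x_1,\dots,x_N\in\{0,1\}^k$ independently and uniformly. For $0\le i<k-\ell$, consider the event that some $h(i)+1$ terms of this sequence lie in an affine subspace of dimension at most $i$. In that event, some $i+1$ of these terms have an affine span containing the other $h(i)-i$. An affine subspace of dimension at most $i$ projects injectively onto some $i$ coordinates, so it contains at most $2^i$ points of the cube. The event thus has probability at most
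$$N^{h(i)+1}\,2^{-(k-i)(h(i)-i)}\le\bigl(N2^{-\delta\ell}\bigr)^{h(i)+1}.$$
Since $N$ is polynomially bounded in $k$, we have $N2^{-\delta\ell}=o(1)$. As $h(i)+1\ge i+2$, these probabilities sum to $o(1)$.

If none of the events occurs, then the points are distinct, by the case $i=0$. They also form a sparse set, because $h(i)\ge N$ for $i\ge k-\ell$. For large $k$ there are thus at least $2^{kN}/(2\cdot N!)$ sparse subsets of $\{0,1\}^k$. The logarithm of this number is at least $kN-N\log N-1=(c-o(1))k^\alpha$. $\square$

**Lemma 11.** $\log T_{\{Q\}}(k)\le(c+o(1))k^\alpha$.

*Proof.* Let $k$ be so large that $h(k)\ge k+\sqrt k$, and let $b\in\mathbb N^k$ satisfy $S(b)\ne\varnothing$. Then $|b|=|a^B|$ for a unique sparse set $B$.

Choose $y_1,\dots,y_s\in S(b)$ representing the distinct values of $b\cdot y$ on $S(b)$. Let $x_i\in B$ satisfy $a^B\cdot x_i=b\cdot y_i$. The points $x_i$ are distinct, so $s\le|B|$. Let $W$ be spanned by all differences $y-y_i$ with $y\in S(b)$ and $b\cdot y=b\cdot y_i$, and put $u:=\dim W$. Since $b$ is orthogonal to $W$,
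$$S(b)=\{0,1\}^k\cap\bigcup_{i=1}^s(y_i+W).\tag{8}$$

We claim that $s+u\le h(k)$. If $k>|B|^2$, then $s+u\le\sqrt k+k\le h(k)$.

Suppose then that $k\le|B|^2$. The space $\Lambda$ of (7) is the kernel of a linear map from a space of dimension $s-1$ to $\mathbb R^k/W$. Hence $\dim\Lambda\ge s-1-(k-u)$. Take a basis of $\Lambda$ consisting of integer vectors of $\ell_1$-norm at most $\beta(|B|)$. Each basis vector $\lambda$ satisfies
$$a^B\cdot\sum_i\lambda_ix_i=b\cdot\sum_i\lambda_iy_i=0.$$
The entries of $\sum_i\lambda_ix_i$ are integers of absolute value less than the base $M$ of $a^B$. The displayed equation would force the first non-zero entry to be divisible by $M$, so $\sum_i\lambda_ix_i=0$. Thus every vector of $\Lambda$ is an affine dependence among $x_1,\dots,x_s$, and the affine span of these points has dimension at most $s-1-\dim\Lambda\le k-u$. Since $B$ is sparse, $s\le h(k-u)\le h(k)-u$. This proves the claim.

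By (8), the set $S(b)$ is determined by the numbers $s$ and $u$, the points $y_1,\dots,y_s$, and a basis of $W$ consisting of $u$ differences $y-y_i$. For given $s$ and $u$, there are at most $2^{ks}(2^ks)^u\le2^{kh(k)}h(k)^k$ choices. Counting also the empty set, we obtain
$$T_{\{Q\}}(k)\le1+(h(k)+1)^2\,2^{kh(k)}h(k)^k.$$
Therefore $\log T_{\{Q\}}(k)\le kh(k)+O(k\log k)=(c+o(1))k^\alpha$. $\square$
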